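\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TD}{\mathrm{TD}}
\DeclareMathOperator{\arccosh}{arccosh}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Price of a Loss Function:\\ Parameter--Bias Tradeoffs for Value Learning via Property Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal-difference (TD) learning is not gradient descent on a loss, and the squared TD error has the wrong minimizer. We determine what it costs to repair this with a different loss on single transitions, when auxiliary parameters are allowed. For on-policy evaluation with $d$ linear features and discount $\gamma\ge 1/2$, the fewest parameters with which a regular loss recovers the TD solution to relative error $\eps\le1/2$ is
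\[
\Theta\Big(\min\Big\{d^2,\ \frac{d\,\log(1/\eps)}{\sqrt{1-\gamma}}\Big\}\Big).
\]
Regular losses include all smooth, strongly convex ones, however badly conditioned.

For the lower bound, we show that a loss with few parameters has the same minimizer on some Markov chain and on its time reversal. By convexity of level sets it has that minimizer on all their mixtures, and this forces a bias. For the upper bound, we give an explicit convex quadratic loss.

As applications, we obtain the corresponding tight bound for instrumental variable regression, and a bound for tabular problems that is tight at fixed discount up to a factor $\log\log(1/\eps)$.
\end{abstract}

\section{Introduction}

Take a stationary Markov reward process whose states are described by feature vectors in $\R^d$. One observation is a transition $y=(\phi,r,\phi')$, made of the current features, a reward, and the next features. The \emph{TD solution} at discount $\gamma$ is the vector $\theta$ satisfying
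\[
\E\big[\phi\,(r+\gamma\,\theta^\top\phi'-\theta^\top\phi)\big]=0 .
\]
It gives the true value function whenever that function is linear in the features. One would like to find it as in supervised learning, by minimizing the average of a fixed loss over the data.

The natural candidate is the squared TD error $(r+\gamma\theta^\top\phi'-\theta^\top\phi)^2$. Its expectation contains a variance term that moves the minimizer, and cancelling this term takes two independent successors of the same state. This is the \emph{double sampling problem} \citep{baird}. The long search for a better objective is described by \citet[Chapter~11]{suttonbarto}. The general remedies it has produced use two time scales, saddle points, or losses on pairs of transitions \citep{sutton09,antos,dai,feng}, so none of them minimizes an average loss over single transitions. Such a loss with $d$ parameters is known for deterministic chains \citep{baird} and for reversible ones \citep{ollivier}. For general chains one can estimate all $d^2+d$ coefficients of the equation above by least squares, which amounts to building a model.

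\citet{noarovroth} resolved a question of the same kind for multicalibration, using the theory of \emph{property elicitation}. Their test takes two distributions on which a statistic agrees and examines their mixtures. Under mild conditions, a scalar statistic is constant on all such mixtures exactly when it can be calibrated, and exactly when it minimizes an expected loss. The TD solution passes this test, so the test seems to have nothing to say about it. We apply the test instead to the \emph{minimizer of a candidate loss}, and examine how that minimizer responds to small rewards along the mixture.

\paragraph{Guiding questions} We make the search for an objective precise through three questions.
\begin{enumerate}
\item Is there a loss on single transitions, with $O(d)$ parameters, whose minimizer determines the value function at least approximately?
\item How many parameters are needed for a given accuracy and a given horizon $1/(1-\gamma)$?
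\item Is the answer specific to function approximation, or to reinforcement learning?
\end{enumerate}

\subsection{Our results}

We let the learner choose any \emph{regular} loss (Definition~\ref{def:regular}) and any smooth map from its minimizer to an estimate of $\theta$. The \emph{bias} is the worst relative error of that estimate with unlimited data. Our rates are expressed through
\[
\rho_\gamma=\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad
\lambda_\gamma=\log\frac1{\rho_\gamma}=\arccosh\frac1\gamma .
\]
For $\gamma\ge 1/2$ we have $\lambda_\gamma=\Theta(\sqrt{1-\gamma})$.

\begin{enumerate}
\item \textbf{A lower bound for every regular loss.} If $d\ge 32m$, every regular loss with $md$ parameters has bias at least $\rho_\gamma^{3m+1}$. This holds even when the value function is exactly linear. For fixed $m$ the bound tends to $1$ as $\gamma\to1$, which is the bias of always predicting zero. See Section~\ref{sec:lower}, which builds on the mixture test of Section~\ref{sec:test}.

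\item \textbf{A matching loss.} An explicit convex quadratic loss with $md$ parameters has bias at most $3\rho_\gamma^m$ on all stationary chains. Together the two bounds determine the optimal number of parameters up to a universal constant, for all $d$, $\gamma$ and $\eps\le 1/2$. As $d\to\infty$ and then $\eps\to0$, they differ by a factor $2+o(1)$. See Theorem~\ref{thm:main} in Section~\ref{sec:upper}.

\item \textbf{Applications: tabular problems and instrumental variables.} With $S$ states and fixed $\gamma$, the number of parameters lies between the orders $S\log(1/\eps)/\log\log(1/\eps)$ and $S\log(1/\eps)$, each capped at $S^2$. For instrumental variable regression with condition number $\kappa\ge2$, it is $\Theta(\min\{d^2,d\kappa\log(1/\eps)\})$. See Section~\ref{sec:apps}.
\end{enumerate}

Our results concern the number of parameters. The loss that attains the upper bound is badly conditioned, and we make no claim about how quickly it can be optimized. The lower bounds do not cover losses with degenerate or discontinuous minimizers. They extend from relative to absolute error under a curvature bound (Remark~\ref{rem:absolute}).

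\subsection{Additional related work}

\paragraph{Objectives for value learning} The classical negative results concern particular methods. The TD update is not a gradient \citep{barnard}, and the Bellman error cannot be recovered from features and rewards alone \citep[Section~11.6]{suttonbarto}. The closest positive result is due to \citet{ollivier}, who shows that on reversible chains TD descends a mixture of the $L^2$ and Dirichlet norms of the error. \citet{liuolshevsky} use the same norm without reversibility. We measure error in this norm, and the first block of our loss is a sample version of Ollivier's objective. Chains of value functions, each trained against its predecessor, appear in \citet{deasis} and \citet{schmitt}. We have not found a published bound on the number of parameters that a loss needs in order to reach a given bias.

\paragraph{Property elicitation} Convexity of level sets is due to \citet{osband}, and its converse for scalar properties to \citet{lambert} and \citet{steinwart}. The use of Hessian symmetry to constrain vector-valued losses also goes back to Osband; see \citet{fissler}. \citet{frongillokash} study the number of parameters needed to recover a property exactly, and \citet{finocchiaro} prove lower bounds for convex losses from the dimension of level sets. That dimension gives nothing beyond $d$ here, because $d$ linear equations define a level set of the TD solution. \citet{jia} recently passed the corresponding barrier for central moments, again for exact recovery. Our bounds are quantitative and apply at every accuracy. Losses on several observations, such as that of \citet{feng}, form a different model \citep{casalaina}.

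\paragraph{Numerical analysis} Our loss encodes a classical solver: precondition by the symmetric part of the matrix \citep{concusgolub,widlund}, and then apply Chebyshev acceleration \citep{manteuffel}. Lower bounds for solvers, such as those of \citet{nemirovsky}, count matrix--vector products. They do not apply to a loss, which may depend on the data in any way. The use of the Borsuk--Ulam theorem against continuously chosen parameters comes from the theory of nonlinear widths \citep{devore}. Lemma~\ref{lem:rational} applies a growth estimate of Bernstein--Walsh type \citep{walsh} to a determinant.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $U^*$ for the conjugate transpose of $U$.

\subsection{Losses and their bias}

Let $\cP$ be a set of probability distributions on a compact observation space $\cY$. A \emph{property} is a map $\Gamma:\cP\to\R^d$. A \emph{loss with $k$ parameters} consists of an open set $W\subseteq\R^k$, a function $\ell:W\times\cY\to\R$, and a \emph{link} $\psi:W\to\R^d$. We write $\ell(w,P)=\E_{y\sim P}[\ell(w,y)]$.

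\begin{definition}[Regular Loss]\label{def:regular}
A loss is \emph{regular} on $\cP$ if $\psi$ is $C^1$ and the following hold.
\begin{enumerate}
\item For each $P\in\cP$, the function $\ell(\cdot,P)$ is $C^2$, has a unique minimizer $w(P)$, and has a positive definite Hessian at $w(P)$.
\item The map $P\mapsto w(P)$ is continuous under weak convergence.
\end{enumerate}
\end{definition}

These are familiar conditions from M-estimation. They involve no quantitative bounds and do not require convexity. Both hold for a continuous loss on $\R^k$ whose expectations are $C^2$ and strongly convex. Some regularity is needed for the count to be meaningful, since one real number can encode a whole model \citep{frongillokash}.

\begin{definition}[Bias]
Fix a norm $\|\cdot\|_P$ on $\R^d$ for each $P\in\cP$. The \emph{bias} of a regular loss for $\Gamma$ is the least $\eps$ such that
\[
\|\psi(w(P))-\Gamma(P)\|_P\le\eps\,\|\Gamma(P)\|_P\qquad\text{for all }P\in\cP .
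\]
If there is no such $\eps$, the bias is infinite.
\end{definition}

\begin{fact}[Convex Level Sets; \citealp{osband}]\label{fact:cxls}
If $w(P)=w(Q)=w_0$, then $w_0$ is also the minimizer for every mixture of $P$ and $Q$ that lies in $\cP$.
\end{fact}
\begin{proof}
The point $w_0$ minimizes $\ell(\cdot,P)$ and $\ell(\cdot,Q)$, and hence each of their convex combinations.
\end{proof}

\subsection{The TD solution as a property}

Fix $\gamma\in(0,1)$. Let $\cP_\TD$ consist of the distributions of $y=(\phi,r,\phi')$, with $|\phi|,|r|,|\phi'|\le1$, under which $\phi$ and $\phi'$ have the same law and $\Sigma=\E[\phi\phi^\top]$ is positive definite. Define
\[
\hat A(y)=\phi(\phi-\gamma\phi')^\top,\qquad \hat b(y)=r\phi,\qquad
\hat H(y)=\tfrac12\big(\phi\phi^\top+\phi'\phi'^\top-\gamma\phi\phi'^\top-\gamma\phi'\phi^\top\big).
\]
Write $A,b,H$ for their expectations. Stationarity gives $H=(A+A^\top)/2$. With $V=\theta^\top\phi$ and $V'=\theta^\top\phi'$, we use the norm
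\[
\|\theta\|_P^2=\theta^\top H\theta=(1-\gamma)\,\E[V^2]+\tfrac\gamma2\,\E[(V-V')^2].
\]
This lies between $(1-\gamma)\E[V^2]$ and $(1+\gamma)\E[V^2]$. In particular $H$ is positive definite, so $A$ is invertible. The TD solution is the property $\Gamma_\TD(P)=A^{-1}b$.

For $\sigma>0$, let
\[
\rho(\sigma)=\frac{\sigma}{1+\sqrt{1+\sigma^2}},\qquad\text{so that}\qquad \frac1{\rho(\sigma)}-\rho(\sigma)=\frac2\sigma .
\]
Then $\rho_\gamma=\rho(\sigma_\gamma)$ for $\sigma_\gamma=\gamma/\sqrt{1-\gamma^2}$.

\section{A mixture test for losses}\label{sec:test}

We study families of distributions with two coordinates. The first, $t$, mixes two environments. The second, $g$, sets the mean rewards.

\begin{definition}[Segment]
A \emph{segment} for $\Gamma$ is a family $P_{t,g}\in\cP$, indexed by $t\in[-1,1]$ and by $g\in\R^d$ with $|g|\le1$, that is affine in $t$ for fixed $g$ and affine in $g$ for fixed $t$, and that satisfies
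\[
\Gamma(P_{t,g})=M_t^{-1}g,\qquad \|\theta\|_{P_{t,g}}^2=\theta^\top H\theta
\]
for invertible real matrices $M_t$ and a fixed positive definite matrix $H$. A regular loss \emph{confuses the ends} of the segment if $w(P_{-1,0})=w(P_{1,0})$.
\end{definition}

\begin{definition}[Skew Segment]
A segment is \emph{$(n,\sigma)$-skew} if there are $U\in\C^{d\times n}$ with $U^*U=I_n$ and constants $c,c'>0$ such that $HU=c'U$ and
\[
M_tU=c\,(1-i\sigma t)\,U\qquad\text{for all }t\in[-1,1].
\]
\end{definition}

On a skew segment, the derivative of the target with respect to $g$ has a pole at the nonreal point $t=-i/\sigma$. We first show that for a loss which confuses the ends, the derivative of the estimate has only real poles.

\begin{lemma}[Confused Ends $\implies$ Real Poles]\label{lem:poles}
Suppose a regular loss with $k$ parameters confuses the ends of a segment. Then the derivative $R(t)$ of $g\mapsto\psi(w(P_{t,g}))$ at $g=0$ exists, and
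\begin{equation}\label{eq:R}
R(t)=\Psi\,(I_k+t\Lambda)^{-1}(B_0+tB_1)\qquad\text{for }t\in[-1,1],
\end{equation}
where $\Psi,B_0,B_1$ are real matrices and $\Lambda$ is diagonal with entries in $(-1,1)$. If the bias is at most $\eps$, then also
\begin{equation}\label{eq:close}
\big\|H^{1/2}\,(I_d-R(t)M_t)\,H^{-1/2}\big\|\le\eps\qquad\text{for }t\in[-1,1].
\end{equation}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:cxls}, $w(P_{t,0})=w_0$ does not depend on $t$. Since the family is affine in each coordinate,
\[
\ell(w,P_{t,g})=L_0(w)+tL_1(w)+g^\top\big(G_0(w)+tG_1(w)\big).
\]
The functions on the right are linear combinations of finitely many expected losses, so they are $C^2$. The Hessian at $w=w_0$, $g=0$ is $\nabla^2L_0(w_0)+t\nabla^2L_1(w_0)$. It is symmetric and positive definite for every $t\in[-1,1]$. Simultaneous diagonalization writes it as $Q^\top(I_k+t\Lambda)Q$, with $Q$ invertible and $\Lambda$ real and diagonal. Positivity at $t=\pm1$ puts the entries of $\Lambda$ in $(-1,1)$.

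Fix $t$. The implicit function theorem gives a unique $C^1$ branch of critical points near $w_0$ for small $g$. Since $w(\cdot)$ is continuous, this branch is $w(P_{t,g})$. Its derivative at $g=0$ is
\[
-Q^{-1}(I_k+t\Lambda)^{-1}Q^{-\top}\big(DG_0(w_0)+t\,DG_1(w_0)\big)^\top .
\]
Multiplying on the left by $D\psi(w_0)$ gives \eqref{eq:R}.

Now suppose the bias is at most $\eps$. At $g=0$ the target is zero, so $\psi(w_0)=0$. At $g=hM_t\theta$ the target is $h\theta$. Dividing the bias inequality by $h$ and letting $h\downarrow0$ gives $|H^{1/2}(R(t)M_t\theta-\theta)|\le\eps|H^{1/2}\theta|$ for all $\theta\in\R^d$, which is \eqref{eq:close}.
\end{proof}

Next we bound how well real poles can imitate a nonreal one. Taking a determinant lets us account for all $n$ directions at once, although they share the same $k$ parameters.

\begin{lemma}[Approximation with Real Poles]\label{lem:rational}
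Let $\sigma>0$, $X\in\C^{n\times k}$ and $Y_0,Y_1\in\C^{k\times n}$, and let $\Lambda$ be diagonal with entries $\mu_1,\dots,\mu_k\in(-1,1)$. Define
\[
E(t)=I_n-(1-i\sigma t)\,X(I_k+t\Lambda)^{-1}(Y_0+tY_1).
\]
Then $\max_{t\in[-1,1]}|\det E(t)|\ge\rho(\sigma)^{k+n}$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(\sigma)$ and $N=k+n$, and set $\mu_j=0$ for $k<j\le N$. By the Schur complement formula,
\[
f(t):=\det E(t)=\frac{p(t)}{\prod_{j=1}^N(1+t\mu_j)},\qquad
p(t)=\det\begin{pmatrix}I_k+t\Lambda&Y_0+tY_1\\(1-i\sigma t)X&I_n\end{pmatrix}.
\]
The polynomial $p$ has degree at most $N$. The point $-i/\sigma$ is not real, so it is not a pole of $E$, and $f(-i/\sigma)=1$.

Choose $a_j\in(-1,1)$ with $\mu_j=2a_j/(1+a_j^2)$, and substitute $t=(z+z^{-1})/2$. Then
\[
1+t\mu_j=\frac{(z+a_j)(1+a_jz)}{(1+a_j^2)\,z}.
\]
It follows that
\[
h(z):=f(t)\prod_{j=1}^N\frac{z+a_j}{1+a_jz}
=z^Np\Big(\frac{z+z^{-1}}2\Big)\prod_{j=1}^N\frac{1+a_j^2}{(1+a_jz)^2}
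\]
extends holomorphically to a neighborhood of the closed unit disc. On the unit circle, $t\in[-1,1]$ and $|h(z)|=|f(t)|$. At $z=i\rho$ we have $t=-i/\sigma$, so
\[
|h(i\rho)|^2=\prod_{j=1}^N\frac{\rho^2+a_j^2}{1+a_j^2\rho^2}\ge\rho^{2N}.
\]
The maximum modulus principle finishes the proof.
\end{proof}

\begin{theorem}[Confused Ends $\implies$ Bias]\label{thm:test}
If a regular loss with $k$ parameters confuses the ends of an $(n,\sigma)$-skew segment, then its bias is at least $\rho(\sigma)^{1+k/n}$.
\end{theorem}

\begin{proof}
Let the bias be $\eps<\infty$, and put $E(t)=U^*(I_d-R(t)M_t)U$. Since $HU=c'U$,
\[
E(t)=U^*H^{1/2}(I_d-R(t)M_t)H^{-1/2}U .
\]
A real matrix has the same operator norm over $\C$ as over $\R$. So \eqref{eq:close} gives $\|E(t)\|\le\eps$, and hence $|\det E(t)|\le\eps^n$, on $[-1,1]$. By \eqref{eq:R} and skewness, $E$ has the form in Lemma~\ref{lem:rational}, with $X=cU^*\Psi$ and $Y_j=B_jU$. Therefore $\eps^n\ge\rho(\sigma)^{k+n}$.
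\end{proof}

\section{Lower bounds from time reversal}\label{sec:lower}

To use Theorem~\ref{thm:test}, we must find a skew segment with large $n$ whose ends are confused. We search among environments indexed by skew-symmetric matrices $K$, where replacing $K$ by $-K$ reverses time. The first ingredient is a standard dimension count, proved in Appendix~\ref{app:rank}.

\begin{lemma}[Spaces of High Rank]\label{lem:rank}
For $1\le n\le d/2$, there is a linear space of real skew-symmetric $d\times d$ matrices, of dimension $\binom{d-2n+2}{2}$, whose nonzero elements all have rank at least $2n$.
\end{lemma}

Let $K$ be skew-symmetric of rank at least $2n$, and let $s(K)>0$ be its $2n$-th largest singular value. Define its \emph{normalization} by functional calculus:
\[
\widetilde K=K\,\chi(K^\top K),\qquad \chi(x)=\frac1{\max\{\sqrt x,\ s(K)\}} .
\]
Since $K^\top K=-K^2$, the matrix $\widetilde K$ is a real odd polynomial in $K$, and so is skew-symmetric. Its $2n$ largest singular values equal $1$. Thus $\|\widetilde K\|=1$, and each of $i$ and $-i$ is an eigenvalue of $\widetilde K$ with multiplicity at least $n$.

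\begin{lemma}[A Confused Pair]\label{lem:bu}
Let $\cL$ be a linear space of skew-symmetric matrices with $\dim\cL>k$, whose nonzero elements have rank at least $2n$. Let $f$ be a continuous map from the set of their normalizations to $\R^k$. Then $f(\widetilde K)=f(-\widetilde K)$ for some nonzero $K\in\cL$.
\end{lemma}

\begin{proof}
The map $K\mapsto\widetilde K$ is continuous and odd. Apply the Borsuk--Ulam theorem to $K\mapsto f(\widetilde K)$ on the unit sphere of a $(k+1)$-dimensional subspace of $\cL$.
\end{proof}

\begin{theorem}[Few Parameters $\implies$ Bias]\label{thm:lower}
Let $1\le n\le d/2$ and $k<\binom{d-2n+2}{2}$. Every loss with $k$ parameters that is regular on $\cP_\TD$ has bias at least $\rho_\gamma^{1+k/n}$ for $\Gamma_\TD$. The bound already holds on processes whose value function is linear in the features. It also holds if error is measured in the $L^2$ norm $(\theta^\top\Sigma\theta)^{1/2}$.
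\end{theorem}

\begin{proof}
\textbf{The processes.} Let $\alpha=\arccos\gamma$. For skew-symmetric $K$, let $F=\exp(\alpha K)$, which is a rotation. The states are the points $s$ of the unit sphere in $\R^d$, and $\phi(s)=s$. Define $P^K_{t,g}$ as follows.
\begin{itemize}
\item The state $s$ is uniform.
\item The next state is $Fs$ with probability $(1+t)/2$, and $F^\top s$ otherwise.
\item Given $s$, the reward $r\in\{-1,1\}$ has mean $g^\top s$ and is independent of the next state.
\end{itemize}
Rotations preserve the uniform distribution, so $P^K_{t,g}\in\cP_\TD$, with $\Sigma=I/d$. The family is affine in $t$ and in $g$ separately. Put
\[
F_t=\tfrac{1+t}2F+\tfrac{1-t}2F^\top,\qquad M_t=I-\gamma F_t^\top .
\]
Then $A=M_t/d$, $b=g/d$ and $H=(I-\gamma F_0)/d$. So the family is a segment, with TD solution $\theta=M_t^{-1}g$. Moreover $\theta^\top s=g^\top s+\gamma\,\theta^\top F_ts$ for all $s$. This is the Bellman equation, so $s\mapsto\theta^\top s$ is the true value function.

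\textbf{Choosing $K$.} The map $K\mapsto w(P^K_{1,0})$ is continuous, and $P^{-K}_{1,0}=P^K_{-1,0}$. Lemmas~\ref{lem:rank} and~\ref{lem:bu} therefore give a normalized matrix, which we call $K$, such that the loss confuses the ends of $P^K_{t,g}$.

\textbf{Skewness.} Choose $U\in\C^{d\times n}$ with $U^*U=I_n$ and $KU=-iU$. Then $F_t^\top U=(\cos\alpha+it\sin\alpha)U$. Since $\cos\alpha=\gamma$,
\[
M_tU=\big(1-\gamma^2-it\gamma\sqrt{1-\gamma^2}\big)U=(1-\gamma^2)(1-i\sigma_\gamma t)\,U,
\qquad HU=\frac{1-\gamma^2}{d}\,U .
\]
The segment is $(n,\sigma_\gamma)$-skew, and Theorem~\ref{thm:test} applies. For the $L^2$ norm, replace $H$ by $I/d$.
\end{proof}

\begin{remark}[Absolute error]\label{rem:absolute}
Suppose we know only that $|\psi(w(P))-\Gamma_\TD(P)|\le\eps\le1$ on these processes, and that $g\mapsto\psi(w(P^K_{t,g}))$ has second derivatives of norm at most $L$ in every unit direction. Taylor's theorem with step $\sqrt\eps$ gives $\|R(t)-M_t^{-1}\|\le(2+L/2)\sqrt\eps$. Since $\|M_t\|\le2$, inequality~\eqref{eq:close} holds with $H=I$ and with $(4+L)\sqrt\eps$ in place of $\eps$. The same proof then gives $(4+L)\sqrt\eps\ge\rho_\gamma^{1+k/n}$. We have $L=0$ for any quadratic loss with a linear link whose quadratic part does not involve the reward.
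\end{remark}

\section{A matching loss}\label{sec:upper}

We now build a loss from $m$ blocks $w_1,\dots,w_m\in\R^d$. Each block solves a symmetric linear system once the previous block is known. It is thus \emph{conditionally elicitable}, the structure that \citet{noarovroth} use for joint multicalibration. We merge the stages into one loss by giving them rapidly decreasing weights.

\begin{definition}[Chained Loss]
Let $\hat H(y)$, $\hat A_2(y),\dots,\hat A_m(y)$ be $d\times d$ matrices, with $\hat H(y)$ symmetric, and let $\hat b(y)\in\R^d$. Assume all are continuous in $y$. The \emph{chained loss} with weight $\delta>0$ is
\[
\ell_\delta(w,y)=\frac12\sum_{j=1}^m\delta^{2j}\,w_j^\top\hat H(y)w_j-\delta^2\,w_1^\top\hat b(y)-\sum_{j=2}^m\delta^{2j}\,w_j^\top\hat A_j(y)w_{j-1}.
\]
\end{definition}

As before, we drop the hats to denote expectations. The next lemma is proved in Appendix~\ref{app:chain}.

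\begin{lemma}[Guarantees of the Chained Loss]\label{lem:chain}
Let $\nu\ge1$ and $0<\delta\le1/(4m\nu^m)$. Suppose that $H$ is positive definite and $\|H^{-1/2}A_jH^{-1/2}\|\le\nu$ for all $j$. Let $w_1^\circ=H^{-1}b$ and $w_j^\circ=H^{-1}A_jw_{j-1}^\circ$. Then the expected chained loss is a strongly convex quadratic, and its minimizer satisfies
\[
|H^{1/2}(w_j-w_j^\circ)|\le2\delta^2m^2\nu^{2m}\,|H^{1/2}w_1^\circ|\qquad\text{for all }j.
\]
\end{lemma}

For the TD solution, we take $\hat H$ and $\hat b$ from Section~\ref{sec:prelim}, and $\hat A_j=\hat A$ for every $j$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and define $c_1,\dots,c_m$ by
\[
p_m(z)=\frac{T_m\big(i(z-1)/\sigma_\gamma\big)}{T_m(-i/\sigma_\gamma)}=1-\sum_{j=1}^mc_jz^j .
\]
The $c_j$ are real because $T_m$ is either even or odd. The link is $\psi(w)=\sum_jc_jw_j$.

\begin{theorem}[An Accelerated Loss]\label{thm:upper}
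Suppose $\rho_\gamma^m\le1/3$. There is $\delta>0$, depending only on $m$ and $\gamma$, for which this loss with $md$ parameters is regular on $\cP_\TD$ and has bias at most $3\rho_\gamma^m$. The loss is convex for each observation, and its gradient takes $O(md)$ arithmetic operations.
\end{theorem}

When $\rho_\gamma^m>1/3$, the zero link already has bias below $3\rho_\gamma^m$.

\begin{proof}
Write $\sigma=\sigma_\gamma$, $\rho=\rho_\gamma$ and $\nu=\sqrt{1+\sigma^2}=1/\sqrt{1-\gamma^2}$. Fix $P\in\cP_\TD$, and let $\theta=A^{-1}b$.

\textbf{The spectrum.} For $x\in\C^d$, stationarity and the Cauchy--Schwarz inequality give $|x^*\E[\phi\phi'^\top]x|\le x^*\Sigma x$. Hence $x^*Ax=(x^*\Sigma x)(1-\gamma\zeta)$ for some $|\zeta|\le1$. The disc with center $1$ and radius $\gamma$ lies in the sector $|\mathrm{Im}\,z|\le\sigma\,\mathrm{Re}\,z$, so
\[
|\mathrm{Im}(x^*Ax)|\le\sigma\,\mathrm{Re}(x^*Ax)=\sigma\,x^*Hx .
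\]
It follows that $N=H^{-1/2}AH^{-1/2}$ is the identity plus a skew-symmetric matrix of norm at most $\sigma$. In particular $N$ is normal, its spectrum lies in $1+i[-\sigma,\sigma]$, and $\|N\|\le\nu$. For $\delta\le1/(4m\nu^m)$, Lemma~\ref{lem:chain} applies and shows that the loss is regular.

\textbf{The bias.} We have $w_j^\circ=(H^{-1}A)^j\theta$, and therefore
\[
H^{1/2}\big(\theta-\psi(w^\circ)\big)=p_m(N)\,H^{1/2}\theta .
\]
On the spectrum of $N$, the numerator of $p_m$ has modulus at most $1$. Setting $z=i\rho$ in the identity $T_m((z+z^{-1})/2)=(z^m+z^{-m})/2$ gives $|T_m(-i/\sigma)|\ge(\rho^{-m}-\rho^m)/2$. Hence
\[
\|p_m(N)\|\le\frac{2\rho^m}{1-\rho^{2m}}\le\frac94\,\rho^m .
\]
Since $\|w_1^\circ\|_P\le\nu\|\theta\|_P$, Lemma~\ref{lem:chain} also gives
\[
\|\psi(w(P))-\psi(w^\circ)\|_P\le2\delta^2m^2\nu^{2m+1}\Big(\sum_j|c_j|\Big)\|\theta\|_P .
\]
For small enough $\delta$, depending only on $m$ and $\gamma$, this is at most $\frac34\rho^m\|\theta\|_P$. The two errors add up to at most $3\rho^m\|\theta\|_P$.

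\textbf{Convexity for each observation.} For $u\in\R^d$, write $V_u=u^\top\phi$ and $V_u'=u^\top\phi'$. Then
\[
2u^\top\hat Hu=(V_u'-\gamma V_u)^2+(1-\gamma^2)V_u^2=(V_u-\gamma V_u')^2+(1-\gamma^2)(V_u')^2 .
\]
So $\hat H$ is positive semidefinite, and
\[
|u^\top\hat Av|=|V_u|\,|V_v-\gamma V_v'|\le2\nu\,(u^\top\hat Hu)^{1/2}(v^\top\hat Hv)^{1/2}.
\]
The quadratic part of $\ell_\delta(\cdot,y)$ is therefore at least $(\frac12-2\delta\nu)\sum_j\delta^{2j}w_j^\top\hat Hw_j\ge0$. Finally, $\hat H$ and $\hat A$ are sums of a bounded number of outer products, which gives the operation count.
\end{proof}

Combining Theorems~\ref{thm:lower} and~\ref{thm:upper} gives our main result.

\begin{theorem}[The Parameter--Bias Tradeoff]\label{thm:main}
Let $\gamma\in(0,1)$ and $0<\eps\le1/2$. Let $k^*$ be the fewest parameters of a loss that is regular on $\cP_\TD$ and has bias at most $\eps$ for $\Gamma_\TD$. Then
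\[
\min\Big\{\frac{d^2}{32},\ \frac d5\Big(1+\frac{\log(1/\eps)}{\lambda_\gamma}\Big)\Big\}
\ \le\ k^*\ \le\
\min\Big\{d^2+d,\ d\,\Big\lceil\frac{\log(3/\eps)}{\lambda_\gamma}\Big\rceil\Big\}.
\]
Moreover, for fixed $\gamma$ and $\eps$, $\ \liminf_{d\to\infty}k^*/d\ge\frac12\big(\log(1/\eps)/\lambda_\gamma-1\big)$.
\end{theorem}

\begin{proof}
Squared loss on the entries of $(\hat A,\hat b)$, over the open set of pairs whose matrix is invertible and with link $(A,b)\mapsto A^{-1}b$, is regular and has no bias. It has $d^2+d$ parameters. The other upper bound is Theorem~\ref{thm:upper}.

For the lower bound, write $k=k^*$ and $m_*=\log(1/\eps)/\lambda_\gamma$. First, $k\ge d$. Indeed, the segment $P^K_{t,g}$ with $K=0$ does not depend on $t$, so Lemma~\ref{lem:poles} applies to it. Since $\eps<1$, inequality~\eqref{eq:close} makes $R(0)$ invertible, while \eqref{eq:R} bounds its rank by $k$.

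Now suppose $k\le d^2/32$, which forces $d\ge32$. Let $n=\lfloor(d-\sqrt{2k})/2\rfloor$. Then $n\ge3d/8-1\ge d/3$. Also $d-2n+2\ge\sqrt{2k}+2$, so $\binom{d-2n+2}2>k$. Theorem~\ref{thm:lower} gives $\eps\ge\rho_\gamma^{1+k/n}$, that is,
\[
k\ge n\,(m_*-1).
\]
Hence $3k\ge d(m_*-1)$. Adding $2k\ge2d$ gives $5k\ge d(m_*+1)$. For the last claim, the upper bound gives $k=O(d)$, so $n=(\frac12-o(1))d$.
\end{proof}

The same choice of $n$ gives the bound $\rho_\gamma^{3m+1}$ stated in the introduction, for $k=md$ and $d\ge32m$.

\section{Applications}\label{sec:apps}

Theorem~\ref{thm:test} and Lemma~\ref{lem:chain} are not specific to the processes used so far. We apply them in two more settings.

\paragraph{Tabular problems} The processes of Section~\ref{sec:lower} have a continuum of states, so one might attribute the difficulty to function approximation. It persists with one feature per state. A loss that uses $m$ tables of the size of the value function has bias at least $(\gamma/2m)^{O(m)}$, however many states there are.

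\paragraph{Instrumental variables} The TD solution is an instrumental variable estimate \citep{bradtke}. Ordinary regression minimizes a loss with $d$ parameters. We show that instrumental variable regression needs a number that grows linearly with the condition number of the moment equation.

\subsection{Formal statements}

\subsubsection{Tabular problems}

Let $d=S$, and let $\cP_{\mathrm{tab}}\subset\cP_\TD$ consist of the distributions under which the features are standard basis vectors. A loss on this class may depend arbitrarily on the state, the reward and the next state.

\begin{theorem}[Tabular Lower Bound]\label{thm:tabular}
Let $m\ge1$ be an integer and let $S\ge41m$. Every loss with $k\le mS$ parameters that is regular on $\cP_{\mathrm{tab}}$ has bias at least $\big(\gamma/(123m)\big)^{18m}$ for $\Gamma_\TD$.
\end{theorem}

\begin{proof}
Let $D=40m+1$. Form $q=\lfloor S/D\rfloor\ge S/(82m)$ disjoint blocks of $D$ states. Let $\Pi$ be the transition matrix that moves to a uniform state of the current block, and that stays in place at the leftover states.

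The vectors in $\R^D$ with sum zero form a space of dimension $40m$. Apply Lemma~\ref{lem:rank} on this space. It gives a space $\cL_0$ of skew-symmetric $D\times D$ matrices with zero row and column sums, of dimension $\binom{20m+2}2>200m^2$, whose nonzero elements have rank at least $20m$.

Let $\cL$ consist of the block-diagonal $S\times S$ matrices with blocks $K(1),\dots,K(q)$ and zeros at the leftover states, where $K(\cdot)$ is a polynomial of degree less than $\lceil q/2\rceil$ with coefficients in $\cL_0$. Then
\[
\dim\cL>100m^2q>mS\ge k .
\]
A nonzero element of $\cL$ has at least $q/2$ nonzero blocks. Its rank is therefore at least $2n$, where $n=5mq\ge S/17$.

Let $K$ be the normalization of a nonzero element of $\cL$. It is an odd polynomial in that element, so it is supported on the blocks and has zero row and column sums. Its entries lie in $[-1,1]$. Thus $\Pi+tK/D$ is doubly stochastic for $|t|\le1$, and $\Pi K=0$. Define $P^K_{t,g}$ by drawing a uniform state $s$, a next state from $\Pi+tK/D$, and a conditionally independent reward in $\{-1,1\}$ with mean $g_s$. This is a segment, with
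\[
M_t=I-\gamma\Pi-\gamma tK/D,\qquad H=(I-\gamma\Pi)/S .
\]
Since $P^{-K}_{1,0}=P^K_{-1,0}$, Lemma~\ref{lem:bu} lets us choose $K$ so that the loss confuses the ends.

Take $U\in\C^{S\times n}$ with $U^*U=I_n$ and $KU=iU$. Then $\Pi U=0$, so the segment is $(n,\gamma/D)$-skew. Now apply Theorem~\ref{thm:test}, using $1+k/n\le18m$ and $\rho(\gamma/D)\ge\gamma/(3D)\ge\gamma/(123m)$.
\end{proof}

Fix $\gamma$, and let $\eps$ be small. Taking $m=\lceil k/S\rceil$, and noting that $k\ge S$ as in the proof of Theorem~\ref{thm:main}, we find that bias $\eps$ requires
\[
\Omega\big(\min\{S^2,\ S\log(1/\eps)/\log\log(1/\eps)\}\big)
\]
parameters. By Theorem~\ref{thm:main}, $O(\min\{S^2,S\log(1/\eps)\})$ suffice. We do not determine the remaining factor, or the dependence on $\gamma$ in the tabular case.

\subsubsection{Instrumental variables}

An observation is now $y=(z,x,r)$, with instruments $z\in\R^d$, regressors $x\in\R^d$ and a response $r$, where $|z|,|x|\le\sqrt d$ and $|r|\le1$. Let $A=\E[zx^\top]$ and $b=\E[rz]$. Let $\cP_\kappa$ consist of the distributions for which the singular values of $A$ lie in $[1/\kappa,1]$. The property is $A^{-1}b$, and we use the Euclidean norm.

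\begin{theorem}[The Tradeoff for Instrumental Variables]\label{thm:iv}
Let $\kappa\ge2$ and $0<\eps\le1/2$. The fewest parameters of a loss that is regular on $\cP_\kappa$ and has bias at most $\eps$ is $\Theta(\min\{d^2,d\kappa\log(1/\eps)\})$, with universal constants.
\end{theorem}

\begin{proof}
Let $\sigma=\sqrt{\kappa^2-1}$ and $\rho=\rho(\sigma)=\sqrt{(\kappa-1)/(\kappa+1)}$. Then $\log(1/\rho)=\Theta(1/\kappa)$.

\textbf{Lower bound.} Draw $(s,r,s')$ as in the proof of Theorem~\ref{thm:lower}, now with $\alpha=\arccos(1/\kappa)$. Set $z=\sqrt d\,s$ and $x=\sqrt d\,s'$. Then $A=F_t^\top$ and $b=g/\sqrt d$. For $\|K\|\le1$, the matrix $F_t$ is normal, with eigenvalues of the form $\cos(a\alpha)+it\sin(a\alpha)$ for $|a|\le1$. Their moduli lie in $[1/\kappa,1]$. So we have a segment in $\cP_\kappa$, with $M_t=\sqrt d\,F_t^\top$ and $H=I$. If $KU=iU$, then
\[
M_tU=(\sqrt d/\kappa)(1-i\sigma t)\,U .
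\]
Lemmas~\ref{lem:rank} and~\ref{lem:bu} and Theorem~\ref{thm:test} give $\eps\ge\rho^{1+k/n}$ whenever $k<\binom{d-2n+2}2$. The calculation in the proof of Theorem~\ref{thm:main} now applies, with $\log(1/\rho)$ in place of $\lambda_\gamma$.

\textbf{Upper bound.} As before, $d^2+d$ parameters give zero bias. For even $m$, take the chained loss with $\hat H=I$ and $\hat b=rz$, with $\hat A_j=xz^\top$ for even $j$, and with $\hat A_j=zx^\top$ for odd $j$. Lemma~\ref{lem:chain} applies with $\nu=1$. For $\theta=A^{-1}b$, we have $w_{2j}^\circ=(A^\top A)^j\theta$ and $|w_1^\circ|\le|\theta|$.

Let $1-\sum_jc_j\xi^j$ be the Chebyshev polynomial of degree $m/2$ for the interval $[\kappa^{-2},1]$, scaled to equal $1$ at $\xi=0$. On that interval its modulus is at most $2\big(\frac{\kappa-1}{\kappa+1}\big)^{m/2}=2\rho^m$. The link $\psi(w)=\sum_jc_jw_{2j}$ therefore has bias at most $3\rho^m$ for small enough $\delta$. It suffices to take $m=O(\kappa\log(1/\eps))$.
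\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Antos et~al.(2008)]{antos}
A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 71, 2008.

\bibitem[Baird(1995)]{baird}
L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.

\bibitem[Barnard(1993)]{barnard}
E.~Barnard. Temporal-difference methods and Markov models. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 23, 1993.

\bibitem[Bradtke and Barto(1996)]{bradtke}
S.~Bradtke and A.~Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 22, 1996.

\bibitem[Casalaina-Martin et~al.(2017)]{casalaina}
S.~Casalaina-Martin, R.~Frongillo, T.~Morgan, and B.~Waggoner. Multi-observation elicitation. In \emph{COLT}, 2017.

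\bibitem[Concus and Golub(1976)]{concusgolub}
P.~Concus and G.~Golub. A generalized conjugate gradient method for nonsymmetric systems of linear equations. In \emph{Computing Methods in Applied Sciences and Engineering}. Springer, 1976.

\bibitem[Dai et~al.(2018)]{dai}
B.~Dai, A.~Shaw, L.~Li, L.~Xiao, N.~He, Z.~Liu, J.~Chen, and L.~Song. SBEED: Convergent reinforcement learning with nonlinear function approximation. In \emph{ICML}, 2018.

\bibitem[De~Asis et~al.(2020)]{deasis}
K.~De~Asis, A.~Chan, S.~Pitis, R.~Sutton, and D.~Graves. Fixed-horizon temporal difference methods for stable reinforcement learning. In \emph{AAAI}, 2020.

\bibitem[DeVore et~al.(1989)]{devore}
R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 1989.

\bibitem[Feng et~al.(2019)]{feng}
Y.~Feng, L.~Li, and Q.~Liu. A kernel loss for solving the Bellman equation. In \emph{NeurIPS}, 2019.

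\bibitem[Finocchiaro et~al.(2021)]{finocchiaro}
J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

\bibitem[Fissler and Ziegel(2016)]{fissler}
T.~Fissler and J.~Ziegel. Higher order elicitability and Osband's principle. \emph{Annals of Statistics}, 44, 2016.

\bibitem[Frongillo and Kash(2021)]{frongillokash}
R.~Frongillo and I.~Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021.

\bibitem[Jia(2026)]{jia}
J.~Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.

\bibitem[Lambert et~al.(2008)]{lambert}
N.~Lambert, D.~Pennock, and Y.~Shoham. Eliciting properties of probability distributions. In \emph{EC}, 2008.

\bibitem[Liu and Olshevsky(2021)]{liuolshevsky}
R.~Liu and A.~Olshevsky. Temporal difference learning as gradient splitting. In \emph{ICML}, 2021.

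\bibitem[Manteuffel(1977)]{manteuffel}
T.~Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. \emph{Numerische Mathematik}, 28, 1977.

\bibitem[Nemirovsky(1992)]{nemirovsky}
A.~Nemirovsky. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8, 1992.

\bibitem[Noarov and Roth(2023)]{noarovroth}
G.~Noarov and A.~Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv preprint, February 2023.

\bibitem[Ollivier(2018)]{ollivier}
Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

\bibitem[Osband(1985)]{osband}
K.~Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, University of California, Berkeley, 1985.

\bibitem[Schmitt et~al.(2022)]{schmitt}
S.~Schmitt, J.~Shawe-Taylor, and H.~van Hasselt. Chaining value functions for off-policy learning. In \emph{AAAI}, 2022.

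\bibitem[Steinwart et~al.(2014)]{steinwart}
I.~Steinwart, C.~Pasin, R.~Williamson, and S.~Zhang. Elicitation and identification of properties. In \emph{COLT}, 2014.

\bibitem[Sutton and Barto(2018)]{suttonbarto}
R.~Sutton and A.~Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem[Sutton et~al.(2009)]{sutton09}
R.~Sutton, H.~Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari, and E.~Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In \emph{ICML}, 2009.

\bibitem[Walsh(1935)]{walsh}
J.~Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.

\bibitem[Widlund(1978)]{widlund}
O.~Widlund. A Lanczos method for a class of nonsymmetric systems of linear equations. \emph{SIAM Journal on Numerical Analysis}, 15, 1978.

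\end{thebibliography}

\appendix

\section{Spaces of High Rank (Proof of Lemma~\ref{lem:rank})}\label{app:rank}

Let $a=2n-2$, and let $Z$ be the set of skew-symmetric $d\times d$ matrices of rank at most $a$. It is semialgebraic and closed under multiplication by real scalars. Each element of $Z$ is specified by an $a$-dimensional subspace containing its range, together with a skew-symmetric operator on that subspace. Hence
\[
\dim Z\le a(d-a)+\binom a2=\binom d2-\binom{d-a}2 .
\]

We build a linear space $\cL$ with $\cL\cap Z=\{0\}$ one dimension at a time, starting from $\{0\}$. While $\dim\cL<\binom{d-a}2$, the semialgebraic set $Z+\cL$ has dimension less than $\binom d2$. So some skew-symmetric $K$ lies outside it. If $L+cK\in Z$ with $L\in\cL$ and $c\ne0$, then $K\in Z+\cL$, which is a contradiction. Thus $\cL+\R K$ still meets $Z$ only at zero.

The process reaches dimension $\binom{d-a}2=\binom{d-2n+2}2$. Skew-symmetric matrices have even rank, so every nonzero element of the resulting space has rank at least $2n$. \qed

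\section{Guarantees of the Chained Loss (Proof of Lemma~\ref{lem:chain})}\label{app:chain}

Put $x_j=H^{1/2}w_j$, $x_j^\circ=H^{1/2}w_j^\circ$ and $N_j=H^{-1/2}A_jH^{-1/2}$. The quadratic part of the expected loss is
\[
\frac12\sum_{j=1}^m|\delta^jx_j|^2-\delta\sum_{j=2}^m(\delta^jx_j)^\top N_j(\delta^{j-1}x_{j-1})
\ \ge\ \Big(\frac12-\delta\nu\Big)\sum_{j=1}^m|\delta^jx_j|^2 .
\]
Since $\delta\nu\le1/4$, the expected loss is strongly convex.

Let $\mathbf N$ be the block matrix with $N_j$ in position $(j,j-1)$ and zeros elsewhere, and let $e=(x_1^\circ,0,\dots,0)$. Then $(I-\mathbf N)x^\circ=e$. Dividing the first-order condition for $x_j$ by $\delta^{2j}$ shows that the minimizer $x$ satisfies
\[
(I-\mathbf N-\delta^2\mathbf N^\top)\,x=e .
\]
We have $\|\mathbf N\|\le\nu$ and $\mathbf N^m=0$, so $\|(I-\mathbf N)^{-1}\|\le m\nu^{m-1}$. Subtracting the two equations gives
\[
|x-x^\circ|=\delta^2\,\big|(I-\mathbf N)^{-1}\mathbf N^\top x\big|\le\delta^2m\nu^m|x| .
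\]
Since $\delta^2m\nu^m\le1/2$, this implies $|x|\le2|x^\circ|\le2m\nu^{m-1}|e|$. Therefore $|x-x^\circ|\le2\delta^2m^2\nu^{2m}|x_1^\circ|$, which bounds each block as claimed. \qed

\end{document}
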